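# Greedy pinball loss forests with dependent inputs: a necessary and sufficient condition for consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Random forests split with the pinball loss have been proposed to estimate Quantile Oriented Sensitivity Analysis (QOSA) indices when the inputs are numerous and dependent. Their known consistency comes from forced random splits and does not use the criterion. We determine which conditional quantile functions the criterion itself can learn. We assume that the output is bounded with a bounded conditional density, that a fixed fraction of the inputs is tried at each node, and that the minimal node size tends to infinity. Such a forest can be tuned to be consistent, uniformly over all input distributions in dimension up to $e^{\sqrt n}$ (irrelevant inputs included), if and only if the quantile function is *implicitly additive*. This means that each level set is approximately cut out by an additive function, which may change with the level. The same characterization holds for CART and the conditional mean.

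**Key words:** Quantile Oriented Sensitivity Analysis, random forest, pinball loss, dependent inputs, high dimension, implicit additivity.

## 1 Introduction

QOSA indices, introduced in Fort et al. (2016), measure how much a group of inputs reduces the pinball risk of an output. Wang, Maume-Deschamps and Prieur estimate them with a forest grown from the pinball criterion of Bhat et al. (2015), with dependent inputs and large dimension in view. They prove consistency in fixed dimension, for trees whose splits are balanced and sometimes made on a random variable. That proof would apply to any criterion. It leaves open what greedy minimization of the pinball loss can learn.

More is known for the CART criterion of Breiman (2001). Scornet et al. (2015) proved consistency for additive models. Klusowski and Tian (2024) extended it to arbitrary dependent inputs in high dimension, and noted that it is unclear whether a general theory exists in the presence of interactions. Chi et al. (2022), Mazumder and Wang (2023) and Blum et al. (2023) work under impurity decrease conditions, which involve both the model and the input distribution. Tan et al. (2024) give a necessary and nearly sufficient condition for independent uniform binary inputs. To our knowledge, no characterization is available for arbitrary input distributions, for either criterion.

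In this paper, we give one (Theorem 3.5), for bounded outputs having, in the pinball case, a bounded conditional density. To a target function $q$ we attach a number $V_\varepsilon(q)$, the total variation that additive functions need in order to separate the level sets of $q$ at accuracy $\varepsilon$. With $n$ observations per tree and $\varepsilon$ fixed, two statements hold.

- If $V_\varepsilon(q)^2\ll\log n$, a forest of suitable depth has excess risk $O(\varepsilon)$ for every input distribution in dimension up to $e^{\sqrt n}$.
- If $V_\varepsilon(q)\gg(\log n)^2$, there is an input distribution, with $O((\log n)^2)$ additional irrelevant inputs, for which the excess risk is at least of order $\varepsilon$. This holds for every number of trees and every stopping or pruning rule, provided nodes below a certain size, independent of $n$, are not split.

Thus $q$ can be learned under all input distributions exactly when $V_\varepsilon(q)<\infty$ for every $\varepsilon>0$. This class is much larger than the additive one. It contains additive models with an unknown monotone Lipschitz link, solutions of balance equations, order statistics, and all monotone Lipschitz functions of two inputs. It does not contain $(x_1x_2+x_3x_4)/2$ on $[0,1]^4$.

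Several ideas come from earlier work. The recursion on the depth is that of Klusowski and Tian (2024), and the view of trees as boosting algorithms is due to Kearns and Mansour (1999). Our duality argument is a regression analogue of the equivalence between weak learnability and separation with a margin (Freund and Schapire (1996)). Globus-Harris et al. (2023) study a related weak learning condition for another algorithm. That a greedy tree can be distracted forever was observed in Biau et al. (2008). The term "implicitly additive" is borrowed from Hanoch (1975). What is new is the use of a different additive function at each level of $q$, and a construction that makes the empirical algorithm fail for every function outside the class.

The paper is organized as follows. Section 2 defines the forests and implicit additivity. Section 3 proves sufficiency and necessity. Section 4 draws the consequences for QOSA indices, and Section 5 gives examples. Technical results are in Appendix A.

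## 2 General framework and tools

### 2.1 QOSA indices and excess risk

Let $X\in\mathbb R^p$ be the input vector and $Y$ a scalar output. Fix $\alpha\in(0,1)$ and let $\psi_\alpha(y,t)=(y-t)(\alpha-\mathbb I_{\{y\le t\}})$. The QOSA index of $U\subseteq\{1,\dots,p\}$ is
$$S_U^\alpha=1-\frac{O_U}{O_\emptyset},\qquad O_U=\mathbb E\Big[\min_t\mathbb E[\psi_\alpha(Y,t)\mid X_U]\Big].$$

We treat two losses together. The symbol $\psi$ stands either for $\psi_\alpha$ or for the CART loss $(y-t)^2/2$. We set $\lambda=\min(\alpha,1-\alpha)$ in the first case and $\lambda=1$ in the second. Let $\ell_x(t)=\mathbb E[\psi(Y,t)\mid X=x]$.

**Assumption 1.** *We have $|Y|\le b$, where $b\ge1$. For the pinball loss, $Y$ has a conditional density given $X$ bounded by $\Lambda$. For the CART loss, $\Lambda=1$. For some $s\le p$, the vector $X^\circ=(X_1,\dots,X_s)$ takes values in a Borel set $\mathcal X\subseteq\mathbb R^s$, and $\ell_X$ is minimized at $q(X^\circ)$ for a Borel function $q:\mathcal X\to[0,1]$.*

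So $q$ is the conditional $\alpha$-quantile or the conditional mean. We also regard it as a function of the whole vector $x$. The case $s=p$ is allowed, and nothing else is assumed on the law of $X$.

The function $\ell_x$ is convex, and its derivative is $\Lambda$-Lipschitz and vanishes at $q(x)$. The excess risk of a predictor $\hat q$ is
$$\mathcal E(\hat q)=\int\big[\ell_x(\hat q(x))-\ell_x(q(x))\big]\,\mathbb P_X(dx).$$
The letters $c,C$ denote positive constants depending only on $\alpha,b,\Lambda$.

### 2.2 Greedy random forests

For a box $A$, let $L(A,t)=\mathbb E[\psi(Y,t)\mathbb I_{\{X\in A\}}]$ and $L(A)=\min_tL(A,t)$. The gain of the split of $A$ into $A_L=A\cap\{x_j\le z\}$ and $A_R=A\setminus A_L$ is
$$G(A,j,z)=L(A)-L(A_L)-L(A_R)\ge0.$$
We write $L_n$ and $G_n$ for the empirical versions, and $P(A)=\mathbb P(X\in A)$. For $\psi=\psi_\alpha$, maximizing $G_n$ is the splitting rule (2.9) of Wang, Maume-Deschamps and Prieur. The forests have the following properties.

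**(P1)** [Sampling] Each tree is grown on $n\ge2$ observations, drawn at random without replacement from an i.i.d. sample. A leaf $A$ predicts a minimizer of $L_n(A,\cdot)$ in $[-b,b]$. The forest $\hat q$ is the average of any number of trees.

**(P2)** [Greedy split] At each node, $\lceil\rho p\rceil$ candidate variables are drawn uniformly, independently of everything else, where $\rho\in(0,1]$. The split maximizes $G_n$ over these variables and all thresholds. Ties are broken arbitrarily and an empty child is allowed.

**(P3)** [Node size] A node containing fewer than $k\geq 1$ observations is not split.

Further stopping or pruning is allowed. We speak of a *forest of depth $K$* when the only further rule is to stop at depth $K$.

### 2.3 Implicitly additive functions

Let $\mathcal A_v$ be the set of functions $\Phi(x)=a+\sum_{j\le s}f_j(x_j)$ with $a\in\mathbb R$ and $\sum_j\mathrm{TV}(f_j)\le v$, where TV is the total variation.

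**Definition 2.1.** *For $\varepsilon\ge0$, $V_\varepsilon(q)\in[0,\infty]$ is the infimum of the numbers $v$ such that, for every $\theta\in[0,1]$, some $\Phi\in\mathcal A_v$ satisfies*
$$(q(x)-\theta)\,\Phi(x)\ge(q(x)-\theta)^2-\varepsilon\quad\text{for all }x\in\mathcal X.\tag{2.1}$$
*The function $q$ is implicitly additive if $V_\varepsilon(q)<\infty$ for every $\varepsilon>0$.*

Inequality (2.1) forces $\Phi$ to have the sign of $q-\theta$ wherever $|q-\theta|>\sqrt\varepsilon$. Conversely, it holds with $\varepsilon=0$ if $\Phi$ has the sign of $q-\theta$ and $|\Phi|\ge|q-\theta|$. In particular, on a finite set $\mathcal X$, the function $q$ is implicitly additive exactly when each set $\{q>\theta\}$ has the form $\{\Phi>0\}$ with $\Phi$ additive.

For a probability $\mu$ on $\mathcal X$, let
$$\gamma(\mu)=\max_{j\le s}\sup_z\big|\mathrm{Cov}_\mu\big(q,\mathbb I_{\{x_j\le z\}}\big)\big|.$$
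The following dual description is proved in Appendix A.

**Proposition 2.2.**

*(i) If $v>V_\varepsilon(q)$, then $\mathrm{Var}_\mu(q)\le\varepsilon+v\gamma(\mu)$ for every $\mu$.*

*(ii) If $0\le v<V_\varepsilon(q)$, then $\mathrm{Var}_\mu(q)>\varepsilon+v\gamma(\mu)$ for some finitely supported $\mu$.*

*(iii) A continuous $q$ on $[0,1]^s$ is implicitly additive if and only if there is no input law under which $q$ has positive variance and all its first-order Sobol' indices vanish.*

## 3 Consistency of greedy forests

### 3.1 Implicit additivity is sufficient

The first lemma shows that a node with a large excess risk always has a good split. For $P(A)>0$, put
$$e(A)=\frac{L(A)-\mathbb E[\ell_X(q(X))\mathbb I_{\{X\in A\}}]}{P(A)}.$$

**Lemma 3.1.** *Under Assumption 1, if $v>V_\varepsilon(q)$, then*
$$G^*(A):=\max_j\sup_zG(A,j,z)\ge\frac{2P(A)}{\Lambda v^2}\big(e(A)-\Lambda\varepsilon\big)_+^2.$$

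*Proof.* The derivative of $L(A,\cdot)$ is nonpositive at $0$ and nonnegative at $1$, so it vanishes at some $\theta\in[0,1]$. Put $R(x)=-\ell_x'(\theta)$. Then $\mathbb E[R\,\mathbb I_A]=0$, and $R=\kappa\,(q-\theta)$ for a function $\kappa$ with values in $[0,\Lambda]$.

Take $\Phi\in\mathcal A_v$ satisfying (2.1) at this level $\theta$. Multiplying (2.1) by $\kappa$ and using the convexity of $\ell_x$ gives
$$R(x)\Phi(x)\ge R(x)(q(x)-\theta)-\Lambda\varepsilon\ge\ell_x(\theta)-\ell_x(q(x))-\Lambda\varepsilon.$$
We integrate over $A$ and apply Lemma A.1 to obtain
$$v\max_j\sup_z|\mathbb E[R\,\mathbb I_{A_L}]|\ge P(A)\big(e(A)-\Lambda\varepsilon\big).\tag{3.1}$$

For a child $E$ of positive probability, the Lipschitz bound on $\ell_x'$ gives
$$L(E,t)\le L(E,\theta)-(t-\theta)\mathbb E[R\,\mathbb I_E]+\tfrac12\Lambda P(E)(t-\theta)^2 .$$
We minimize in $t$ and use $\mathbb E[R\,\mathbb I_{A_R}]=-\mathbb E[R\,\mathbb I_{A_L}]$. This yields
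$$G(A,j,z)\ge\frac{\mathbb E[R\,\mathbb I_{A_L}]^2}{2\Lambda}\Big(\frac1{P(A_L)}+\frac1{P(A_R)}\Big)\ge\frac{2\,\mathbb E[R\,\mathbb I_{A_L}]^2}{\Lambda P(A)}.$$
The last bound is trivial if a child has probability zero. Together with (3.1), it proves the lemma. □

**Theorem 3.2.** *Assume (P1-3) and Assumption 1. For every $\varepsilon\ge0$ and $K\geq1$, a forest of depth $K$ satisfies*
$$\mathbb E\,\mathcal E(\hat q)\le\Lambda\varepsilon+\frac{\Lambda V_\varepsilon(q)^2}{2\rho K}+C\,2^K\Big(\sqrt{\frac{K\log(2np)}n}+\frac kn\Big).$$

*Proof.* By convexity it is enough to treat one tree. Let $v>V_\varepsilon(q)$ and $\Delta=C\sqrt{K\log(2np)/n}$.

By Lemma A.2, with probability at least $1-1/n$ we have $|L_n(A,t)-L(A,t)|\le\Delta$ for all $|t|\le b$ and all boxes defined by at most $K$ splits. The complementary event contributes at most $C/n$. We condition on a sample in the good event, so that expectations below concern only the candidate variables. Then $|G_n-G|\le3\Delta$ at every node of depth less than $K$.

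Let $\mathcal T_l$ be the partition given by the tree cut at depth $l$, and $e_l=\sum_{A\in\mathcal T_l}P(A)e(A)$. For $A\in\mathcal T_l$ with $l<K$, let $g(A)$ be the population gain of the split made at $A$, or $0$ if there is none. Then $e_{l+1}=e_l-\sum_Ag(A)$. We claim that
$$\mathbb E[g(A)\mid\mathcal T_l]\ge\rho\,G^*(A)-\Delta',\qquad\Delta'=6\Delta+Ck/n.$$

If $A$ has at least $k$ observations, a variable achieving $G^*(A)$ is a candidate with probability at least $\rho$. In that case $g(A)\ge G^*(A)-6\Delta$, and in any case $g(A)\ge0$. If $A$ has fewer than $k$ observations, all its empirical gains are at most $Ck/n$, so $G^*(A)\le\Delta'$. This proves the claim.

Put $a=2\rho/(\Lambda v^2)$. Since $|\mathcal T_l|\le2^l$, Lemma 3.1 and Jensen's inequality give
$$\mathbb Ee_{l+1}\le\mathbb Ee_l-a(\mathbb Ee_l-\Lambda\varepsilon)_+^2+2^l\Delta'.$$
Hence $u_l=\mathbb Ee_l-\Lambda\varepsilon-2^l\Delta'$ satisfies $u_{l+1}\le u_l-a(u_l)_+^2$. If $u_K>0$, all the $u_l$ are positive and $1/u_{l+1}\ge1/u_l+a$. In all cases, $u_K\le1/(aK)$.

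Finally, using empirical minimizers in the leaves adds at most $2\Delta$ per leaf, and there are at most $2^K$ leaves. We conclude by letting $v$ decrease to $V_\varepsilon(q)$. □

**Remark.** For a deterministic model $Y=q(X)$, the pinball version applies after adding to the outputs an independent uniform noise with $\alpha$-quantile $0$. Some smoothing is needed for Lemma 3.1. For instance, if $Y=X_1X_2$ with $X$ uniform on $\{0,1\}^2$ and $\alpha\le1/2$, every pinball gain at the root is zero.

### 3.2 Implicit additivity is necessary

Proposition 2.2 provides a law under which all gains at the root are small. This is not enough to make the forest fail, because one split on a relevant input may reveal the model. We add irrelevant inputs that attract every split until the data are exhausted.

The difficulty is that a split with positive gain changes the law of $X^\circ$, which may expose the relevant inputs. We therefore let each such split be followed by another one that restores this law exactly.

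Let $\varepsilon\in(0,1/4)$ and $M\ge1$. Let $\mu$ be a finitely supported law on $\mathcal X$ such that
$$\sigma^2:=\mathrm{Var}_\mu(q)>\varepsilon,\qquad\gamma:=\gamma(\mu)\le\frac{\varepsilon^6}{(144M)^2}.\tag{3.2}$$
Put $h=q-\mathbb E_\mu q$, so that $|h|\le1$ and $\sigma^2\le1/4$. For $1\le i\le M$, put
$$\delta_i=\frac{\varepsilon^2}{36}\max\Big\{\frac1M,\frac1{(M-i+1)^2}\Big\},$$
and let $\delta_0=1-\sum_{i\ge1}\delta_i$. We shall use
$$\delta_0\ge\tfrac12,\qquad\delta_i\le\varepsilon^2/36,\qquad\delta_{i+1}\le4\delta_i,\qquad8\gamma\le\delta_i^2\varepsilon^2/2\qquad(i\ge1).$$

Define $(X^\circ,J,Z)$, with $J\in\{0,\dots,M\}$ and $Z\in\{-1,1\}^M$, by
$$\mathbb P(X^\circ=x,J=i,Z=z)=\mu(x)\,\delta_i\,2^{-M}\big(1+\mathbb I_{\{i\ge1\}}\,z_1\cdots z_i\,h(x)\big).\tag{3.3}$$
Let $W_i=\mathbb I_{\{J=i\}}$ for $1\le i\le M$. The inputs are $X=(X^\circ,Z,W)$.

The output is $Y=q(X^\circ)+\xi$. For the pinball loss, $\xi$ is independent of $X$ and uniform on $[-\alpha/\lambda,(1-\alpha)/\lambda]$. For the CART loss, $\xi=0$. Assumption 1 holds with $b=1+1/\lambda$ and $\Lambda=1$, and
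$$\ell_x(t)=\ell_x(q(x))+\tfrac\lambda2(t-q(x))^2\qquad\text{for }t\in[0,1].\tag{3.4}$$

For a fixed $z\in\{-1,1\}^M$, consider the nested nodes $A_0\supset A_1'\supset A_1\supset\dots\supset A_M'\supset A_M$, where $A_0$ is the root and
$$A_i'=A_{i-1}\cap\{Z_i=z_i\},\qquad A_i=A_i'\cap\{W_i=0\}.$$
With $m_i=1-\delta_1-\dots-\delta_i\ge1/2$, we have $P(A_i)=2^{-i}m_i$ and $P(A_i')=2^{-i}m_{i-1}$. We call $G/P(A)$ the normalized gain.

**Lemma 3.3.** *For $1\le i\le M$, the best split of $A_{i-1}$ is on $Z_i$, and the best split of $A_i'$ is on $W_i$. In both cases, its normalized gain exceeds that of every split on another variable, and that of the trivial split, by at least $\lambda\delta_i^2\varepsilon^2/4$.*

*Proof.* By (3.4), the normalized gain is $\lambda\Gamma/2$, where $\Gamma$ is the variance of the conditional mean of $h$ across the two children. Put $w=\delta_i/m_{i-1}\in[\delta_i,2\delta_i]$. We use repeatedly that summing (3.3) over $z_j$ cancels the term in $h$ for all values $J\ge j$.

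*Splits on relevant inputs.* On both nodes, $X^\circ$ has law $\mu_\tau=(1+\tau h)\mu$. Here $\tau=0$ on $A_{i-1}$ and $\tau=\pm w$ on $A_i'$.

Let $E$ be either side of a split on a coordinate of $X^\circ$. Then $\mu_\tau(E)\ge\mu(E)/2$ and $|\mathbb E_\mu[h\mathbb I_E]|\le\min(\gamma,\mu(E))$. Therefore
$$\Gamma\le\sum_E\frac{\mathbb E_{\mu_\tau}[h\mathbb I_E]^2}{\mu_\tau(E)}\le\sum_E\frac{4\,\mathbb E_\mu[h\mathbb I_E]^2+4\tau^2\mu(E)^2}{\mu(E)}\le8\gamma+4\tau^2.\tag{3.5}$$

*The node $A_{i-1}$.* The split on $Z_i$ has equiprobable children with means $\pm w\sigma^2$. So $\Gamma=w^2\sigma^4\ge\delta_i^2\varepsilon^2$.

Each other coordinate of $(Z,W)$ is independent of $X^\circ$ on this node, so it gives $\Gamma=0$. By (3.5), a relevant input gives $\Gamma\le\delta_i^2\varepsilon^2/2$.

*The node $A_i'$.* The child $\{W_i=1\}$ has conditional probability $w$ and mean $\pm\sigma^2$, and the other child has mean $0$. So the split on $W_i$ gives
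$$\Gamma=w(1-w)\sigma^4\ge\delta_i\varepsilon^2/2\ge18\delta_i^2.$$
The other nontrivial splits are bounded as follows.

- A relevant input gives $\Gamma\le17\delta_i^2$, by (3.5).
- For $j>i$, the child $\{W_j=1\}$ has conditional probability at most $1/2$ and mean $0$, while the node has mean $\tau\sigma^2$. So $\Gamma\le\tau^2\sigma^4\le\delta_i^2$.
- The split on $Z_{i+1}$ gives $\Gamma=(\delta_{i+1}/m_{i-1})^2\sigma^4\le4\delta_i^2$.
- The splits on $Z_j$ with $j>i+1$ give $\Gamma=0$.

On both nodes, the gap in $\Gamma$ is at least $\delta_i^2\varepsilon^2/2$. □

**Theorem 3.4.** *There is $C_0=C_0(\alpha)$ with the following property. Let $\varepsilon\in(0,1/4)$, $k_0=\lceil C_0\varepsilon^{-12}\log(2s/\varepsilon)\rceil$ and $n\ge k_0$. Suppose that*
$$V_\varepsilon(q)>C_0\,\varepsilon^{-6}(\log n)^2.$$
*Then there is a law satisfying Assumption 1 for this $q$, with $b=1+1/\lambda$, $\Lambda=1$ and $p\le s+C_0\rho^{-1}(\log n)^2$, under which every forest satisfying (P1-3) with $k\ge k_0$ has*
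$$\mathbb E\,\mathcal E(\hat q)\ge\lambda\varepsilon/8.$$

*Proof.* Let $\eta=c_1\varepsilon$, where $c_1=c_1(\alpha)$ is a small constant fixed at the end, before $C_0$ is chosen. Put $M=\lceil\log_2(4n/k_0)\rceil$, so that $k_0/8<n2^{-M}\le k_0/4$.

Proposition 2.2 (ii), applied with $v=(72M)^2\varepsilon^{-6}$, gives a law $\mu$ satisfying (3.2). We use the construction (3.3), and repeat each $Z_i$ and each $W_i$ identically $D=\lceil\rho^{-1}\log(2M/\eta)\rceil$ times in the input vector. Then $p=s+2MD$ satisfies the stated bound.

Fix $z$ and one tree. For $1\le i\le M$, write $r=M-i+1$. We control three sources of randomness along the nodes associated with $z$.

*Node sizes.* The expected numbers of observations in $A_{i-1}$ and $A_i'$ are at least $k_02^r/32$. By Chernoff's inequality, each of these nodes contains at least $k_02^r/64$ observations, except with probability $\exp(-k_02^r/256)$.

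The expected number in $A_M$ is at most $k_0/4$. So $A_M$ contains fewer than $k_0$ observations, except with probability $(e/4)^{k_0}$. For $C_0$ large, all these probabilities sum to at most $\eta$.

*Empirical gains.* The nodes $A_{i-1}$ and $A_i'$ are nonrandom boxes. Given which observations fall in one of them, these observations are i.i.d. from the conditional law. On such a node there are at most $s+2r$ distinct nonconstant inputs.

We apply Lemma A.2 to this conditional sample, with $d=1$ and $u=r+\log(1/\eta)$. If the node has the size found above, then except with probability $\eta e^{-r}$ all its normalized empirical gains are within
$$C\sqrt{\frac{r\log(2k_0s/\eta)}{k_0\,2^r}}$$
of their population values.

Now $\delta_i\ge\varepsilon^2/(36r^2)$, and $r^92^{-r}$ is bounded. So for $C_0$ large this error is smaller than $\lambda\delta_i^2\varepsilon^2/8$ for all $i$. The exceptional probabilities sum to at most $2\eta$.

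*Candidates.* At a given node, no copy of the variable designated by Lemma 3.3 is a candidate with probability at most $(1-\rho)^D\le\eta/(2M)$. There are $2M$ nodes to consider.

Thus, with probability at least $1-4\eta$, the tree makes the splits of Lemma 3.3 along $A_0,A_1',A_1,\dots$ for as long as it splits, and it does not split $A_M$. On this event, whatever the stopping or pruning rule, the leaf containing the point $(x,z,0)$ does not depend on $x$.

Fix $x_0$ in the support of $\mu$ and put $t(z)=\hat q(x_0,z,0)$. Averaging over the trees gives, for all $z$ and all $x$ in the support,
$$\mathbb E|\hat q(x,z,0)-t(z)|\le8b\eta.$$

Given $J=0$, we have $W=0$, and $X^\circ$ has law $\mu$ and is independent of $Z$. By (3.4) and convexity, any constant prediction has excess risk at least $\lambda\sigma^2/2$ under $\mu$. Since $\ell_x$ is $C$-Lipschitz on $[-b,b]$,
$$\mathbb E\,\mathcal E(\hat q)\ge\delta_0\big(\lambda\sigma^2/2-C\eta\big).$$
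This is at least $\lambda\varepsilon/8$ when $c_1$ is small enough. □

### 3.3 The characterization

**Theorem 3.5.** *Fix $q:\mathcal X\to[0,1]$, $\rho\in(0,1]$, $b\ge1+1/\lambda$ and, for the pinball loss, $\Lambda\ge1$. Let $\mathcal P_n$ be the set of all laws satisfying Assumption 1 for this $q$, in any dimension $p\le e^{\sqrt n}$. For the pinball criterion, and also for the CART criterion, the following are equivalent.*

*(a) The function $q$ is implicitly additive.*

*(b) Forests of depth $\lfloor\frac18\log_2n\rfloor$ with $k=\lceil\sqrt n\rceil$ satisfy $\sup_{\mathcal P_n}\mathbb E\,\mathcal E(\hat q)\to0$.*

*(c) Some sequence of forests satisfying (P1-3), with $k=k_n\to\infty$ and any stopping or pruning rules, satisfies $\sup_{\mathcal P_n}\mathbb E\,\mathcal E(\hat q)\to0$.*

*Proof.* Assume (a). With the parameters of (b), the last term in Theorem 3.2 is $O(n^{-1/8}\sqrt{\log n})$. So the upper limit of the supremum is at most $\Lambda\varepsilon$ for every $\varepsilon>0$, which gives (b). Clearly (b) implies (c).

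If (a) fails, then $V_\varepsilon(q)=\infty$ for some $\varepsilon\in(0,1/4)$. For large $n$, we have $k_n\ge k_0$ and the law of Theorem 3.4 belongs to $\mathcal P_n$. So (c) fails. □

**Remark.** Necessity is a worst-case statement: the unfavorable inputs are discrete and depend on $n$. It does not cover trees grown down to nodes smaller than $k_0$. We have also not closed the gap between the conditions $\log n\gg V_\varepsilon^2$ for success and $\log n\ll V_\varepsilon^{1/2}$ for failure.

## 4 QOSA index estimation

Take $\psi=\psi_\alpha$ and $U\subseteq\{1,\dots,p\}$ nonempty. We grow a forest $\hat q_U$ on $(X_U,Y)$. We do not analyze the projection of a forest grown on all the inputs. From an independent sample of size $n$, we compute
$$\hat O=\frac1n\sum_i\psi_\alpha\big(Y^i,\hat q_U(X_U^i)\big),\qquad\hat O_\emptyset=\min_t\frac1n\sum_i\psi_\alpha(Y^i,t),\qquad\hat S_U^\alpha=\Big(1-\frac{\hat O}{\hat O_\emptyset}\Big)_+.$$

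**Theorem 4.1.** *Assume (P1-3), and Assumption 1 for $(X_U,Y)$ with conditional quantile function $q_U$.*

*(i) For a forest of depth $K$ and every $\varepsilon\ge0$,*
$$\mathbb E|\hat S_U^\alpha-S_U^\alpha|\le C\Big[\varepsilon+\frac{V_\varepsilon(q_U)^2}{\rho K}+2^K\Big(\sqrt{\frac{K\log(2n|U|)}n}+\frac kn\Big)\Big].$$

*(ii) Under the hypotheses and the law of Theorem 3.4, with $U=\{1,\dots,p\}$,*
$$S_U^\alpha-\mathbb E\hat S_U^\alpha\ge c\varepsilon^2-C\sqrt{(\log n)/n}.$$

*Proof.* The distribution function $F$ of $Y$ is $\Lambda$-Lipschitz. Hence
$$O_\emptyset=\int\min\{(1-\alpha)F,\alpha(1-F)\}\,dy\ge\frac{\alpha(1-\alpha)}{2\Lambda}.$$
Given the forest, $\hat O$ has mean $O_U+\mathcal E(\hat q_U)$ and variance at most $C/n$. By Lemma A.2, $\mathbb E|\hat O_\emptyset-O_\emptyset|\le C\sqrt{(\log n)/n}$. We separate the event $\{\hat O_\emptyset<O_\emptyset/2\}$ and bound its probability by Markov's inequality. This gives
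$$\mathbb E\Big|\hat S_U^\alpha-\Big(S_U^\alpha-\frac{\mathcal E(\hat q_U)}{O_\emptyset}\Big)_+\Big|\le C\sqrt{\frac{\log n}n}.$$
Part (i) now follows from Theorem 3.2.

For (ii), formula (3.4) gives $S_U^\alpha=\lambda\sigma^2/(2O_\emptyset)\ge c\varepsilon$. Since $\mathcal E$ is bounded, $\min(S_U^\alpha,\mathcal E/O_\emptyset)\ge c\,S_U^\alpha\,\mathcal E$. We conclude with Theorem 3.4. □

## 5 Examples

All functions below take values in $[0,1]$. If $q-\theta$ has constant sign, then $\Phi=\pm1$ satisfies (2.1), so only the other levels need attention.

**Example 1 (unknown link).** Let $q=g(\sum_jf_j(x_j))$, with $g$ nondecreasing and $L$-Lipschitz. For $\theta=g(t)$, take $\Phi=L(\sum_jf_j-t)$. Then $V_0(q)\le L\sum_j\mathrm{TV}(f_j)$.

**Example 2 (balance equations).** Let $q(x)$ be the root of $H(x,t)=\sum_jh_j(x_j,t)=0$, where $H(x,t)-H(x,t')\ge a(t'-t)$ for $t<t'$ and some $a>0$. Taking $\Phi=H(\cdot,\theta)/a$ gives
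$$V_0(q)\le a^{-1}\sup_t\sum_j\mathrm{TV}(h_j(\cdot,t)).$$
This includes ratios of two additive functions of bounded variation whose denominator is at least $a$.

In these two examples the bound does not involve the number of inputs. Theorem 3.2 then gives an excess risk $O(1/\log n)$ without sparsity and under any dependence.

**Example 3 ($r$-out-of-$s$ systems).** Let $q(x)$ be the $r$-th largest coordinate of $x\in[0,1]^s$. Taking $\Phi=2\#\{j:x_j>\theta\}-2r+1$ gives $V_0(q)\le2s$.

**Example 4 (two monotone inputs).** Let $q$ be nondecreasing in each variable on $[0,1]^2$ and $L$-Lipschitz in $x_2$. Extend it to $x_2\in\mathbb R$ with slope $L$. The function $\varphi(x_1)=\sup\{x_2:q(x_1,x_2)\le\theta\}$ is nonincreasing, with values in $[-1/L,1+1/L]$. Taking $\Phi=L(x_2-\varphi(x_1))$ gives $V_0(q)\le2L+2$.

**Example 5 (monotonicity is not enough).** On $[0,1]^4$, consider either
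$$q=\max\{\min(x_1,x_2),\min(x_3,x_4)\}\quad\text{or}\quad q=(x_1x_2+x_3x_4)/2.$$
Under the uniform law on the points $1100$, $0011$, $1010$ and $0101$, the function $q$ is nonconstant and $\gamma(\mu)=0$. So neither function is implicitly additive. By Theorem 3.5, uniform consistency holds for an $r$-out-of-$s$ system but fails for two series branches placed in parallel.

**Example 6 (binary models).** A function $q:\{0,1\}^s\to\{0,1\}$ is implicitly additive exactly when it is a linear threshold function. The required sample size can still be enormous.

Let $q(x)=1$ when the largest index $j$ with $x_j=1$ is odd, and $q(0)=0$. This is a threshold function, and also a tree with $s+1$ leaves. Its weights must grow exponentially, a phenomenon going back to Myhill and Kautz (1961).

Indeed, (2.1) with $\theta=1/2$ and $\varepsilon=1/8$ gives weights $\omega_j$, equal to twice the slopes of $\Phi$, and a number $t\ge0$. They satisfy $\omega\cdot x\ge t+1$ on $\{q=1\}$ and $\omega\cdot x\le t$ on $\{q=0\}$. Test these inequalities at the first basis vector, and at the points whose nonzero coordinates are $j,j-1,j-3,j-5,\dots$. We get
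$$|\omega_j|\ge1+|\omega_{j-1}|+|\omega_{j-3}|+\cdots\qquad(j\ge2),$$
where the sum runs over indices at least $2$. Hence $|\omega_s|\ge F_s$, the $s$-th Fibonacci number, and $V_{1/8}(q)\ge F_s/2$.

By Theorem 3.4, forests with $k\ge C\log(2s)$ have a worst-case excess risk bounded below by a constant for all $C\log(2s)\le n\le\exp(c\sqrt{F_s})$. This range is doubly exponential in the number of relevant inputs.

## References

Bhat, H. S., Kumar, N., and Vaz, G. J. (2015). Towards scalable quantile regression trees. In *IEEE International Conference on Big Data*, pages 53–60.

Biau, G., Devroye, L., and Lugosi, G. (2008). Consistency of random forests and other averaging classifiers. *Journal of Machine Learning Research*, 9:2015–2033.

Blum, R., Hiabu, M., Mammen, E., and Meyer, J. T. (2023). Consistency of random forest type algorithms under a probabilistic impurity decrease condition. arXiv:2309.01460.

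Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

Breiman, L. (2001). Random forests. *Machine Learning*, 45:5–32.

Chi, C.-M., Vossler, P., Fan, Y., and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *The Annals of Statistics*, 50(6):3415–3438.

Fort, J.-C., Klein, T., and Rachdi, N. (2016). New sensitivity analysis subordinated to a contrast. *Communications in Statistics - Theory and Methods*, 45(15):4349–4364.

Freund, Y. and Schapire, R. E. (1996). Game theory, on-line prediction and boosting. In *Conference on Computational Learning Theory*, pages 325–332.

Globus-Harris, I., Harrison, D., Kearns, M., Roth, A., and Sorrell, J. (2023). Multicalibration as boosting for regression. In *International Conference on Machine Learning*.

Hanoch, G. (1975). Production and demand models with direct or indirect implicit additivity. *Econometrica*, 43(3):395–419.

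Kearns, M. and Mansour, Y. (1999). On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences*, 58(1):109–128.

Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association*, 119(545):525–537.

Mazumder, R. and Wang, H. (2023). On the convergence of CART under sufficient impurity decrease condition. arXiv:2310.17114.

Myhill, J. and Kautz, W. H. (1961). On the size of weights required for linear-input switching functions. *IRE Transactions on Electronic Computers*, 10(2):288–290.

Scornet, E., Biau, G., and Vert, J.-P. (2015). Consistency of random forests. *The Annals of Statistics*, 43(4):1716–1741.

Tan, Y. S., Klusowski, J. M., and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

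Wang, R., Maume-Deschamps, V., and Prieur, C. Quantile oriented sensitivity analysis with random forest based on pinball loss. Preprint.

## A Technical results

**Lemma A.1.** *If $R$ is a bounded centered random variable and $\Phi\in\mathcal A_v$, then*
$$|\mathbb E[R\,\Phi(X^\circ)]|\le v\max_{j\le s}\sup_z|\mathbb E[R\,\mathbb I_{\{X_j\le z\}}]|.$$

*Proof.* A nondecreasing function $f$ with infimum $a$ and variation $T$ can be written as $f=a+\int_0^T\mathbb I_{\{f>a+u\}}\,du$. Each set $\{f>a+u\}$ is a half-line $(z,\infty)$ or a monotone limit of such half-lines. Since $R$ is centered, it follows that
$$|\mathbb E[Rf(X_j)]|\le T\sup_z|\mathbb E[R\,\mathbb I_{\{X_j\le z\}}]|.$$
Apply this to the Jordan decomposition of each $f_j$ and sum over $j$. □

**Lemma A.2.** *Consider $N$ i.i.d. observations with $X\in\mathbb R^p$ and $|Y|\le b$. For $d\ge1$ and $u>0$, with probability at least $1-e^{-u}$,*
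$$|L_N(A,t)-L(A,t)|\le C\sqrt{\frac{d\log(2Np)+u}N}$$
*for all $|t|\le b$ and all intersections $A$ of at most $d$ sets of the form $\{x_j\le z\}$ or $\{x_j>z\}$.*

*Proof.* The loss is bounded and Lipschitz in $t$ on $[-b,b]$. So we may restrict $t$ to a grid of $N+1$ points, at a cost $C/N$. The boxes pick out at most $(2p(N+1))^d$ subsets of any $N$ points.

Symmetrization and the maximal inequality for a finite class bound the expected supremum by $C\sqrt{d\log(2Np)/N}$. The bounded differences inequality adds $C\sqrt{u/N}$. See Section 3 of Boucheron et al. (2005) for these standard tools. □

**Proof of Proposition 2.2.**

(i) Take $\theta=\mathbb E_\mu q$, integrate (2.1), and apply Lemma A.1 with $R=q-\theta$.

(ii) Choose $\theta$ such that no $\Phi\in\mathcal A_v$ satisfies (2.1). We first reduce to a finite subset of $\mathcal X$.

Normalize $f_j(0)=0$, so that $|\sum_jf_j|\le v$. If the constant $a$ exceeds $v+1$, lowering it to $v+1$ preserves (2.1) at every point where it held. Indeed, $\Phi\ge1$ suffices where $q\ge\theta$, and lowering $\Phi$ helps where $q<\theta$. The case $a<-v-1$ is symmetric.

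The normalized tuples $(a,f_1,\dots,f_s)$ with $|a|\le v+1$ and $\sum_j\mathrm{TV}(f_j)\le v$ form a compact set for pointwise convergence, by Tychonoff's theorem. Each constraint in (2.1) is closed. Hence there is a finite $E\subseteq\mathcal X$ on which no $\Phi\in\mathcal A_v$ satisfies (2.1).

Restricted to $E$, the set $\mathcal A_v$ consists of the constants plus the convex hull of the functions $\pm v\,\mathbb I_{\{x_j\le z\}}$. Therefore
$$\mathcal K=\{(q-\theta)\Phi-g:\ \Phi\in\mathcal A_v,\ g\ge0\}\subseteq\mathbb R^E$$
is a polyhedron, and it does not contain $(q-\theta)^2-\varepsilon$. So there is a nonzero $\mu\in\mathbb R^E$ with
$$\langle\mu,(q-\theta)^2-\varepsilon\rangle>\sup_{y\in\mathcal K}\langle\mu,y\rangle.$$
Finiteness of the supremum forces $\mu\ge0$ and $\langle\mu,q-\theta\rangle=0$. After normalization, $\mu$ is a probability with $\mathbb E_\mu q=\theta$. Taking $\Phi=\pm v\,\mathbb I_{\{x_j\le z\}}$ and $g=0$ gives $\mathrm{Var}_\mu(q)-\varepsilon>v\gamma(\mu)$.

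(iii) If $\mathbb E_\mu[q\mid X_j]$ is constant for all $j$, then $\gamma(\mu)=0$. When $q$ is implicitly additive, (i) then gives $\mathrm{Var}_\mu(q)=0$.

Conversely, suppose that $V_\varepsilon(q)=\infty$ for some $\varepsilon>0$. By (ii), there are laws $\mu_l$ with $\mathrm{Var}_{\mu_l}(q)>\varepsilon$ and $\gamma(\mu_l)\le1/l$. Let $\mu$ be a weak limit point. Since $q$ is continuous, $\mathrm{Var}_\mu(q)\ge\varepsilon$. By Lemma A.1, $\mathrm{Cov}_\mu(q,f(X_j))=0$ for every $j$ and every continuously differentiable $f$. Hence all the functions $\mathbb E_\mu[q\mid X_j]$ are constant. □
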